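\documentclass[11pt,reqno]{article}
\usepackage{amsmath,amsfonts,amsthm,amssymb}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks,citecolor=blue,urlcolor=blue]{hyperref}

\numberwithin{equation}{section}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}{Lemma}[section]
\newtheorem{Proposition}{Proposition}[section]
\newtheorem{Corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{Definition}{Definition}[section]
\newtheorem{Assumption}{Assumption}[section]
\newtheorem{Remark}{Remark}[section]
\newtheorem{Example}{Example}[section]

\newcommand{\E}{\mathbb{E}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Sc}{\mathcal{S}}
\newcommand{\Kc}{\mathcal{K}}
\newcommand{\eps}{\varepsilon}
\newcommand{\tJ}{\widetilde{J}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\Gini}{\operatorname{Gini}}
\newcommand{\Pietra}{\operatorname{Pietra}}

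\title{The Price of Time Inconsistency in Markov Decision Processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Finite-state Markov decision processes (MDPs) with a general summable discount function are known to have relaxed equilibria. This paper determines how much an equilibrium can lose relative to full commitment. For rewards in $[0,1]$ and every nonincreasing summable discount function, the worst-case loss in discrete time is the value of an explicit convex program. It coincides with the worst-case loss of a naive agent, who re-optimizes at every step. As a fraction of the total discount weight, it lies between the Pietra and Gini indices of the discount rate, and these differ by a factor of at most two. For finite-state chains in continuous time with a smooth discount function, we again characterize the worst-case loss of equilibria, in closed form when the discount rate is positive and monotone. Finally, we fix a finite communicating MDP and consider patient agents with decreasing impatience whose bias concentrates on the first period. The normalized values of their history-dependent equilibria converge to an explicit interval.
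\end{abstract}

\textbf{Keywords:} time inconsistency, non-exponential discounting, Markov decision processes, relaxed equilibria, price of anarchy, folk theorem

\section{Introduction}
An agent who discounts non-exponentially will generally wish to abandon tomorrow the plan she finds best today. Since Strotz \cite{Strotz}, the standard response has been to replace optimality by equilibrium among her successive selves. For Markov decision processes (MDPs), existence is by now well understood. Huang and Zhou \cite{HZ21} obtain deterministic equilibria under concavity, and Ja\'skiewicz and Nowak \cite{JN21} obtain randomized ones under quasi-hyperbolic discounting. Bayraktar, Huang, Wang and Zhou \cite{BHWZ} prove that randomized, or \emph{relaxed}, equilibria exist for general summable discount functions on a finite state space, in both discrete and continuous time. Cao and Wang \cite{CW} treat countable state spaces and policy iteration.

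These results do not say whether an equilibrium is a good policy. Its definition only rules out profitable one-step deviations, and the regret estimate in \cite{CW} also concerns such deviations. The question matters for the recommendation in \cite{BHWZ} that equilibria replace the unsustainable optimal policies sought in reinforcement learning with non-exponential discounting (e.g., \cite{Fedus}). One would like to know what sustainability costs, and whether it costs less than simply re-optimizing at every step.

The closest answers concern special discount functions or other kinds of agents. Kleinberg and Oren \cite{KO} and Kleinberg, Oren and Raghavan \cite{KOR} study paths in acyclic graphs when the current step is overweighted by a factor $b$. A sophisticated (equilibrium) agent then pays at most $b$ times the optimal cost, while a naive agent can pay exponentially more. With rewards in place of costs, their roles are reversed. Lattimore and Hutter \cite[Theorem 15]{LH} allow general discounting and bound the loss of a naive agent by a sum of distances between successive discount vectors. They show that the bound is nearly attained by one specially built family of such vectors. We know of no earlier work that finds the worst-case loss of equilibria in MDPs for an arbitrary given discount function.

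In this paper, we compute that loss. Rewards take values in $[0,1]$, and the discount function $\delta$ is nonincreasing with $\delta(0)=1$ and finite total weight $m$. We first show that, in discrete time, every equilibrium value dominates the value of a \emph{time-consistent} problem with a nonlinear discount map. This is the best bound that survives the addition of further options to the MDP (Theorem~\ref{thm:floor}). Our main result, Theorem~\ref{thm:main}, then identifies the largest possible gap between the commitment value and an equilibrium value as $m\Lambda(\delta)$, where
\[
m\Lambda(\delta)=\inf_{w\ge0,\ w_0=1}\Big\{\sum_{k}\big(\delta(k)-w_k\big)^+ +\sum_{k,t}\big(w_{k+1}\delta(t)-w_k\delta(t+1)\big)^+\Big\}.
\]
The upper bound covers randomized and history-dependent equilibria. It is approached in deterministic finite MDPs with a unique equilibrium, so it is not a matter of equilibrium selection. The worst-case loss of a naive agent is exactly the same number. In fact, the sharp linear guarantees for the two agents are mirror images under the exchange of rewards and costs. This explains the reversal found in \cite{KOR} and extends it to all positive summable discount functions (Corollary~\ref{cor:ratio}).

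The price $\Lambda(\delta)$ measures how unequal the discount rate is across delays. It lies between the Pietra and Gini indices of that rate (Corollary~\ref{cor:gini}), and the two agree for quasi-hyperbolic discounting. For finite-state chains in continuous time and smooth positive $\delta$, the price of relaxed equilibria is the value of a one-dimensional control problem (Theorem~\ref{thm:cts}). We solve that problem when the discount rate is positive and monotone (Theorem~\ref{thm:closed}). For instance, $\delta(t)=(1+t)^{-2}$ has price $0.332\ldots$, and the price of $(1+t)^{-\alpha}$ tends to one as $\alpha\downarrow1$.

Worst-case MDPs contain irreversible choices, so we also consider a fixed finite communicating MDP. For log-convex $\delta_n$ such that $\delta_n(1)$ and $\delta_n(2)$ tend to the same $\beta>0$, we prove a folk theorem (Theorem~\ref{thm:folk}). The normalized values of history-dependent equilibria fill an interval in the limit. Its upper end is the optimal average reward. Its lower end is the optimal average of a self-control utility of the type introduced by Gul and Pesendorfer \cite{GP}.

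Several ingredients come from elsewhere. Linear programming duality is a standard route to price-of-anarchy bounds \cite{NR}, and our extremal MDPs have the shape of examples in \cite{KO,KOR,LH}. The folk theorem uses promised values as in \cite{APS}, and punishments that begin with a binge, as in the quasi-hyperbolic savings model of Bernheim, Ray and Yeltekin \cite{BRY}. Repeated games with non-exponential discounting are studied in \cite{CPS,OP}.

Section~\ref{sec:discrete} treats discrete time and Section~\ref{sec:cts} continuous time. Section~\ref{sec:when} discusses a fixed MDP. The longer proofs are in the appendix.

\section{The Price in Discrete Time}\label{sec:discrete}
Write $\N_0:=\{0,1,2,\dots\}$. The following is in force in Sections~\ref{sec:discrete} and \ref{sec:when}.

\begin{Assumption}\label{as:delta}
$\delta:\N_0\to[0,1]$ is nonincreasing, $\delta(0)=1$, and $m:=\sum_t\delta(t)<\infty$.
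\end{Assumption}

A \emph{model} consists of a countable state space $\Sc$, a Borel action space $U$, transition probabilities $p^u_{ij}$ and a reward $g:\Sc\times U\to[0,1]$, both measurable in $u$. A \emph{history} $h=(i_0,u_0,\dots,i_n)$ has last state $i(h):=i_n$. We write $huj$ for its extension by an action $u$ and a state $j$, and regard states as histories of length zero. A \emph{control} $\sigma$ measurably assigns to each history a probability measure on $U$. It is a \emph{relaxed feedback control} if it depends on $h$ only through $i(h)$.

A \emph{stream} is an element of $\Kc:=[0,1]^{\N_0}$. Let $s^\sigma(h)$ be the stream of expected rewards when $\sigma$ is followed from $h$ onward. With $\ip{a}{s}:=\sum_t a(t)s_t$ and $\delta_+(t):=\delta(t+1)$, set
\[
J^\sigma(h):=\ip{\delta}{s^\sigma(h)},\qquad V^\sigma(h):=\ip{\delta_+}{s^\sigma(h)},\qquad J^*(i):=\sup_\sigma J^\sigma(i).
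\]
Thus $J^\sigma(h)$ is the value to the self acting at $h$, $V^\sigma(h)$ is the value of the same rewards to the preceding self, and $J^*$ is the commitment value. All lie in $[0,m]$.

\begin{Definition}\label{def:eq}
A control $\pi$ is an \emph{equilibrium} if, for every history $h$ with $i=i(h)$,
\begin{equation}\label{eq:eq}
J^\pi(h)\ge g(i,u)+\sum_j p^u_{ij}V^\pi(huj),\qquad\forall u\in U.
\end{equation}
A relaxed feedback control $\nu$ is \emph{naive} if, for each $i$, the measure $\nu(i)$ is the first step of a control $\sigma^i$ with $J^{\sigma^i}(i)=J^*(i)$.
\end{Definition}

\begin{Remark}\label{rem:simple}
For relaxed feedback controls, \eqref{eq:eq} is the relaxed equilibrium condition of \cite{BHWZ}, with $f(t,i,u)=\delta(t)g(i,u)$. Call a model \emph{simple} if $\Sc$ is finite, $U=[0,1]$, $g$ and $p$ are affine in $u$, and the transitions under $u=0$ and $u=1$ are deterministic. Simple models satisfy all the hypotheses of the existence theorem \cite[Theorem 2.2]{BHWZ}.
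\end{Remark}

\subsection{A Time-Consistent Lower Bound}
A stream worth $v$ to tomorrow's self is worth at least
\[
\varphi(v):=\min\{\ip{\delta_+}{s}: s\in\Kc,\ \ip{\delta}{s}=v\},\qquad v\in[0,m],
\]
to today's self. The minimum exists since $\Kc$ is compact in the product topology. Scaling $s$ down shows that $\varphi$ is nondecreasing. Moving $s$ toward the constant stream $1$ and using $\delta_+\le\delta$ shows that $\varphi$ is $1$-Lipschitz. Also, $\varphi(m)=m-1$. Hence
\[
(\mathcal Ty)(i):=\sup_{u\in U}\Big\{g(i,u)+\sum_jp^u_{ij}\,\varphi(y(j))\Big\}
\]
is a monotone map of $[0,m]^\Sc$ into itself. By monotone convergence, $Y:=\lim_n\mathcal T^n0$ satisfies $\mathcal TY=Y$. This is the Bellman equation of a recursive utility in the spirit of Koopmans \cite{Koopmans}. If $\delta(t)=\gamma^t$, then $\varphi(v)=\gamma v$ and $Y=J^*$.

An \emph{enlargement} of a model is a model with possibly more states and actions, and with the same rewards and transitions on $\Sc\times U$.

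\begin{Theorem}\label{thm:floor}
Every equilibrium $\pi$ of every enlargement of a model, including the model itself, satisfies $J^\pi\ge Y$ on $\Sc$. Some enlargement has a deterministic feedback equilibrium with $J^\pi=Y$ on $\Sc$.
\end{Theorem}

\begin{proof}
By definition, $V^\pi(h)\ge\varphi(J^\pi(h))$. So \eqref{eq:eq} and induction on $n$ give $J^\pi(h)\ge(\mathcal T^n0)(i(h))$ for all histories ending in $\Sc$.

For the second claim, choose $s^i\in\Kc$ with $\ip{\delta}{s^i}=Y(i)$ and $\ip{\delta_+}{s^i}=\varphi(Y(i))$. Add an action that pays $s^i_0$ at $i$ and leads to a sequence of new uncontrolled states paying $s^i_1,s^i_2,\dots$. If $\pi$ always takes this action, then $J^\pi=Y$ and $V^\pi=\varphi(Y)$ on $\Sc$. Now \eqref{eq:eq} follows from $\mathcal TY=Y$.
\end{proof}

\subsection{The Exact Price}
Call a family of streams $(r,s^0,s^1,\dots)$ a \emph{chain} if
\begin{equation}\label{eq:chain}
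\ip{\delta}{s^k}\ge r_k+\ip{\delta_+}{s^{k+1}},\qquad\forall k\in\N_0.
\end{equation}
Equilibria and naive controls both give rise to chains.

\begin{Lemma}\label{lm:chain}
Fix a model and a state $i$.
\begin{itemize}
\item[(a)] For any equilibrium $\pi$ and control $\sigma$, there is a chain with $\ip{\delta}{r}=J^\sigma(i)$ and $\ip{\delta}{s^0}=J^\pi(i)$.
\item[(b)] For any naive control $\nu$, there is a chain with $\ip{\delta}{r}=m-J^\nu(i)$ and $\ip{\delta}{s^0}=m-J^*(i)$.
\end{itemize}
\end{Lemma}

\begin{proof}
(a) Let $H_k$ be the random history after $k$ steps of $\sigma$ from $i$. Set $r:=s^\sigma(i)$ and $s^k:=\E[s^\pi(H_k)]$. Apply \eqref{eq:eq} at $H_k$ with the action drawn by $\sigma$, and take expectations. This is \eqref{eq:chain}.

(b) Let $(X_k,u_k)$ be the states and actions under $\nu$ from $i$. Set $\hat r:=s^\nu(i)$, $\hat s^0:=s^{\sigma^i}(i)$, and
\[
\hat s^{k+1}:=\E\big[s^{\sigma^{X_k}}(X_k,u_k,X_{k+1})\big].
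\]
This is what the plan made at time $k$ promises from time $k+1$ onward. That plan is optimal and its first step is carried out, so $\E J^*(X_k)=\hat r_k+\ip{\delta_+}{\hat s^{k+1}}$. The remainder of the previous plan is still available at time $k$, so $\ip{\delta}{\hat s^k}\le\E J^*(X_k)$, with equality at $k=0$. Hence \eqref{eq:chain} holds with the inequality reversed. Since $\ip{\delta}{1}=1+\ip{\delta_+}{1}$, the streams $r:=1-\hat r$ and $s^k:=1-\hat s^k$ form a chain.
\end{proof}

Let $\mathcal W$ be the set of nonnegative summable sequences with $w_0=1$. For $c>0$, define
\begin{align*}
G_c(w)&:=\sum_{k\ge0}\big(c\delta(k)-w_k\big)^++\sum_{k,t\ge0}\big(w_{k+1}\delta(t)-w_k\delta(t+1)\big)^+,\\
L_c(\delta)&:=\inf_{w\in\mathcal W}G_c(w).
\end{align*}

\begin{Lemma}\label{lm:dual}
Every chain satisfies $c\ip{\delta}{r}-\ip{\delta}{s^0}\le L_c(\delta)$.
\end{Lemma}

\begin{proof}
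Take $w\in\mathcal W$. Multiply \eqref{eq:chain} by $w_k$ and sum over $k$; all series converge absolutely. This gives
\begin{equation}\label{eq:weak}
c\ip{\delta}{r}-\ip{\delta}{s^0}\le\sum_k\big(c\delta(k)-w_k\big)r_k+\sum_k\ip{w_{k+1}\delta-w_k\delta_+}{s^{k+1}}.
\end{equation}
The right-hand side is at most $G_c(w)$, because all entries of the streams lie in $[0,1]$.
\end{proof}

The main result is that these bounds are exact. Its proof is in Appendix~\ref{app:main}.

\begin{Theorem}\label{thm:main}
Let Assumption~\ref{as:delta} hold and $c>0$. Then
\[
\sup\big\{cJ^*(i)-J^\pi(i)\big\}=L_c(\delta)=\sup\big\{c\big(m-J^\nu(i)\big)-\big(m-J^*(i)\big)\big\},
\]
where the suprema run over all models, states $i$, equilibria $\pi$ and naive controls $\nu$. Neither supremum changes if it is restricted to simple models in which $\pi$ (resp.\ $\nu$) is unique, apart from choices at uncontrolled states. In particular,
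\[
\sup\frac{J^*(i)-J^\pi(i)}{m}=\sup\frac{J^*(i)-J^\nu(i)}{m}=\Lambda(\delta):=\frac{L_1(\delta)}{m}.
\]
\end{Theorem}

We call $\Lambda(\delta)$ the \emph{price of time inconsistency}. Other values of $c$ give the sharp multiplicative guarantees. In the next statement, $m-J$ is the discounted total of the cost $1-g$. The proof is in Appendix~\ref{app:ratio}.

\begin{Corollary}\label{cor:ratio}
Suppose that $\delta>0$. Let $\gamma_-$ and $\gamma_+$ be the infimum and supremum of $\delta(t+1)/\delta(t)$, and set
\[
C_-:=\sup_k\frac{\delta(k)}{\gamma_-^k},\qquad C_+:=\sup_k\frac{\gamma_+^k}{\delta(k)},
\]
with values in $[1,\infty]$. The smallest constants $C$ that are valid in all models are as follows:
\[
\begin{array}{l|cc}
 & J^*\le CJ & m-J\le C(m-J^*)\\ \hline
J=J^\pi,\ \pi\text{ an equilibrium} & C_- & C_+\\
J=J^\nu,\ \nu\text{ naive} & C_+ & C_-
\end{array}
\]
\end{Corollary}

For quasi-hyperbolic discounting, $\delta(t)=\beta\gamma^t$ for $t\ge1$ with $\beta,\gamma\in(0,1)$, we get $C_+=1/\beta$ and $C_-=\infty$. This is the pattern found in \cite{KOR}, with $b=1/\beta$.

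\subsection{Estimates in Terms of the Discount Rate}
Where $\delta(t)>0$, let $\xi(t):=1-\delta(t+1)/\delta(t)$ be the discount rate. Draw two independent delays from the distribution $\delta/m$, and let $\Xi$ and $\Xi'$ be their discount rates. Then $\E\Xi=1/m$. The classical Gini and Pietra indices of $\Xi$ are
\begin{equation}\label{eq:indices}
\Gini(\delta):=\frac{\E|\Xi-\Xi'|}{2\,\E\Xi},\qquad \Pietra(\delta):=\frac{\E|\Xi-\E\Xi|}{2\,\E\Xi}.
\end{equation}

\begin{Corollary}\label{cor:gini}
$\Pietra(\delta)\le\Lambda(\delta)\le\Gini(\delta)\le2\Pietra(\delta)$. In particular, $\Lambda(\delta)=0$ if and only if $\delta(t)=\gamma^t$ for some $\gamma\in[0,1)$.
\end{Corollary}

\begin{proof}
Taking $w=\delta$ gives
\[
G_1(\delta)=\sum_{k,t}\delta(k)\delta(t)\big(\xi(t)-\xi(k)\big)^+=m^2\,\E(\Xi-\Xi')^+=m\Gini(\delta).
\]
Next, let $s$ be the indicator of $\{t:\delta(t)>0,\ \xi(t)>1/m\}$, and let $\bar r:=\ip{\delta-\delta_+}{s}\in[0,1]$. Then $r_k\equiv\bar r$ and $s^k\equiv s$ form a chain. By Lemma~\ref{lm:dual},
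\[
L_1(\delta)\ge m\bar r-\ip{\delta}{s}=\sum_t\delta(t)\big(m\xi(t)-1\big)^+=m\Pietra(\delta).
\]
The last inequality of the statement is the triangle inequality. Both indices vanish exactly when $\Xi$ is constant.
\end{proof}

\begin{Example}
If $\Xi$ takes two values, the indices coincide and Corollary~\ref{cor:gini} gives the price exactly. For quasi-hyperbolic discounting,
\[
\Lambda(\delta)=\frac{\beta(1-\beta)\gamma^2}{1-\gamma+\beta\gamma},
\]
which tends to $1-\beta$ as $\gamma\uparrow1$. For the rolling horizon $\delta=1_{\{t<N\}}$, we get $\Lambda(\delta)=1-1/N$.
\end{Example}

\begin{Remark}
One may object to measuring welfare by the initial self; see \cite{CF}. For log-convex $\delta$, at least half of the price can fall on every self. The stream $s$ in the last proof is then the indicator of a finite initial interval. Let an agent at a single decision state either stay and earn $\bar r$, or leave and earn $s$. Leaving is an equilibrium, and it gives each self at most $\ip{\delta}{s}$. Staying forever gives each self $\ip{\delta}{s}+m\Pietra(\delta)$.
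\end{Remark}

\begin{Remark}
For $c=1$ and $w=\delta$, the first sum in \eqref{eq:weak} vanishes, and the coefficients in the second add up to zero. So, for any bounded rewards, the loss is at most $m\Gini(\delta)$ times the length of the range of rewards \emph{used by $\pi$}. This covers the entropy-regularized problem of \cite{BHWZ} with $f=\delta g$, if a density is viewed as an action. In the notation of that paper, a regular relaxed equilibrium $\pi$ satisfies
\[
J^\sigma_\lambda-J^\pi_\lambda\le m\Gini(\delta)\,\operatorname*{osc}_{i\in\Sc}\big\{g^{\pi(i)}(i)+\lambda\mathcal H(\pi(i))\big\}
\]
for every regular feedback control $\sigma$.
\end{Remark}

\section{The Price in Continuous Time}\label{sec:cts}
We now use the continuous-time setting of \cite[Section 3]{BHWZ}. A model has a finite state space $\Sc$, a compact action space $U\subset\R^\ell$, generators $q^u$ and a reward $g:\Sc\times U\to[0,1]$, both continuous in $u$.

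\begin{Assumption}\label{as:cts}
$\delta:[0,\infty)\to(0,1]$ is nonincreasing and $C^1$, $\delta(0)=1$, and $m:=\int_0^\infty\delta<\infty$.
\end{Assumption}

Let $\mu:=-\delta'$, which is a probability density, and let $\xi:=\mu/\delta$ be the discount rate. Streams are now measurable maps $s:[0,\infty)\to[0,1]$, and $\ip{a}{s}:=\int_0^\infty as$. A relaxed feedback control $\pi$ has an averaged generator $Q^\pi$ and an averaged reward $g^\pi$. Its stream from $i$ is $s^\pi(i):t\mapsto(e^{tQ^\pi}g^\pi)(i)$. Set
\[
\tJ^\pi(i):=\ip{\delta}{s^\pi(i)},\qquad D^\pi(i):=\ip{\mu}{s^\pi(i)}.
\]
Let $\tJ^*(i)$ be the supremum of the expected discounted reward over all non-anticipating relaxed controls.

By \cite[Proposition 3.2]{BHWZ}, $\pi$ is a relaxed equilibrium if and only if each $\pi(i)$ is supported on the maximizers of $u\mapsto g(i,u)+q^u_i\cdot\tJ^\pi$. Integration by parts gives $g^\pi+Q^\pi\tJ^\pi=D^\pi$. Hence $\pi$ is a relaxed equilibrium if and only if
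\begin{equation}\label{eq:ctseq}
g(i,u)+q^u_i\cdot\tJ^\pi\le D^\pi(i),\qquad\forall(i,u)\in\Sc\times U.
\end{equation}
The price $\widetilde\Lambda(\delta)$ is the supremum of $(\tJ^*(i)-\tJ^\pi(i))/m$ over all models, states and relaxed equilibria.

\subsection{Reduction to a One-Dimensional Control Problem}
For $v\in[0,m]$, let
\[
\psi(v):=\sup\{\ip{\mu}{s}: s\text{ a stream},\ \ip{\delta}{s}=v\}.
\]
This function is concave and nondecreasing, hence continuous on $(0,m]$, and $\psi(m)=1$. Call $(y,r)$ \emph{admissible} if $y:[0,\infty)\to[0,m]$ is locally absolutely continuous, $r$ is a stream, and
\[
y'+r\le\psi(y)\quad\text{a.e.}
\]

\begin{Theorem}\label{thm:cts}
Under Assumption~\ref{as:cts},
\[
m\widetilde\Lambda(\delta)=\sup\big\{\ip{\delta}{r}-y(0):(y,r)\text{ admissible}\big\}.
\]
The price does not change if we require $U=[0,1]$, with $g$ and $q$ affine in $u$.
\end{Theorem}

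The proof is in Appendix~\ref{app:cts}. Lemma~\ref{lm:dual} has the following counterpart, in which the indices are defined by \eqref{eq:indices} using the density $\delta/m$.

\begin{Corollary}\label{cor:cts}
For every locally Lipschitz $w\ge0$ with $w(0)=1$,
\begin{equation}\label{eq:ctsdual}
m\widetilde\Lambda(\delta)\le\int_0^\infty(\delta-w)^+dt+\int_0^\infty\!\!\int_0^\infty\big(w(t)\mu(x)+w'(t)\delta(x)\big)^+dx\,dt.
\end{equation}
Moreover, $\Pietra(\delta)\le\widetilde\Lambda(\delta)\le\Gini(\delta)$.
\end{Corollary}

\begin{proof}
For admissible $(y,r)$ and $T<\infty$, integration by parts gives
\begin{equation}\label{eq:parts}
\int_0^Twr\,dt\le y(0)-w(T)y(T)+\int_0^T\big(w\psi(y)+w'y\big)dt.
\end{equation}
By the definition of $\psi$, the last integrand is at most the inner integral in \eqref{eq:ctsdual}. Since $\delta r\le(\delta-w)^++wr$, we obtain \eqref{eq:ctsdual}. The choice $w=\delta$ gives the Gini bound. The constant pair $y=\ip{\delta}{s}$, $r=\ip{\mu}{s}$ with $s=1_{\{\xi>1/m\}}$ gives the Pietra bound.
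\end{proof}

\subsection{A Closed Form for Monotone Discount Rates}
Decreasing impatience means that $\xi$ is nonincreasing. One formula covers both this case and its opposite. It is proved in Appendix~\ref{app:closed}.

\begin{Theorem}\label{thm:closed}
Let Assumption~\ref{as:cts} hold, and let $\xi$ be monotone, nonconstant, and positive on $(0,\infty)$. There exist $0<a<b$ with $\delta(b)\le1/2$ such that
\begin{equation}\label{eq:ab}
\int_a^b\frac{\delta(t)}{1-\delta(t)}\,dt=b,\qquad 1-\delta(a)=\delta(b)\big(1-\delta(b)\big).
\end{equation}
For any such pair,
\[
\widetilde\Lambda(\delta)=\frac1m\left|\int_b^\infty\delta(1-2\delta)\,dt-\int_0^a\delta\,dt\right|.
\]
\end{Theorem}

\begin{Example}
For monotone $\xi$,
\[
m\Gini(\delta)=\Big|\iint_{x<t}\big(\mu(x)\delta(t)-\delta(x)\mu(t)\big)dx\,dt\Big|=\Big|m-2\int_0^\infty\delta^2\Big|.
\]
Thus the discount function $(e^{-t}+e^{-2t})/2$ of \cite[Example 4.1]{BHWZ} has price at most $1/18$. For $\delta(t)=(1+kt)^{-\alpha}$ with $k>0$ and $\alpha>1$, Corollary~\ref{cor:cts} gives
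\[
\frac1\alpha\Big(1-\frac1\alpha\Big)^{\alpha-1}\le\widetilde\Lambda(\delta)\le\frac1{2\alpha-1}.
\]
So the price tends to one as $\alpha\downarrow1$, the case of hyperbolic discounting. For $k=1$ and $\alpha=2$, solving \eqref{eq:ab} numerically gives $a\approx0.137$, $b\approx0.694$ and $\widetilde\Lambda(\delta)\approx0.332$.
\end{Example}

\section{Discussion: When Is the Price Actually Paid?}\label{sec:when}
The extremal models of Theorem~\ref{thm:main} depend on $\delta$, and their choices cannot be undone. We return to discrete time and fix a model with $\Sc$ and $U$ finite. We assume that $\delta$ is positive and \emph{log-convex}, meaning that $\delta(t+1)/\delta(t)$ is nondecreasing. For $\kappa\ge0$, set
\[
\bar g(i):=\max_ug(i,u),\qquad g_\kappa(i,u):=g(i,u)-\kappa\big(\bar g(i)-g(i,u)\big).
\]
The reward $g_\kappa$ charges the agent for forgoing the most tempting action, as in \cite{GP}.

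\subsection{A Bound for a Given Discount Function}
We use Kaluza's theorem \cite{Kaluza}. If $e$ is a positive log-convex sequence with $e(0)=1$, then the numbers $f_t$ defined by $e(n)=\sum_{t=1}^nf_te(n-t)$, $n\ge1$, are nonnegative.

\begin{Proposition}\label{prop:kaluza}
Let $\delta$ be positive and log-convex. Set $\gamma:=\delta(2)/\delta(1)\in(0,1)$ and $\kappa:=\gamma/\delta(1)-1\ge0$. Let $W^*$ be the optimal value for the reward $g_\kappa$ and the exponential discount function $\gamma^t$. Then every equilibrium satisfies
\[
J^\pi(h)\ge(m-1)(1-\gamma)\min_jW^*(j)\qquad\text{for all histories }h.
\]
\end{Proposition}

\begin{proof}
Apply Kaluza's theorem to $e:=\delta_+/\delta(1)$, whose total weight is $m_e:=(m-1)/\delta(1)$. Then $f_1=\gamma$, and summing over $n$ gives $\sum_tf_t=1-1/m_e$.

Let $W(h):=\ip{e}{s^\pi(h)}=V^\pi(h)/\delta(1)$. Write $g^\pi(h)$ for the expected current reward, and $H_t$ for the history $t$ steps after $h$ under $\pi$. The definition of $f$ gives
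\[
W(h)=g^\pi(h)+\sum_{t\ge1}f_t\,\E W(H_t).
\]
Set $\underline\rho:=\inf_hW(h)/m_e$ and $\omega:=W-\inf_hW(h)\ge0$. Dropping the terms with $t\ge2$, we get
\[
\omega(h)\ge g^\pi(h)-\underline\rho+\gamma\,\E\omega(H_1).
\]
On the other hand, multiplying \eqref{eq:eq} by $1+\kappa=\gamma/\delta(1)$ gives, for $i=i(h)$ and all $u$,
\[
\gamma\,\E\omega(H_1)\ge(1+\kappa)\big(g(i,u)-g^\pi(h)\big)+\gamma\sum_jp^u_{ij}\,\omega(huj).
\]
Since $g^\pi(h)\le\bar g(i)$, the two inequalities yield
\[
\omega(h)\ge g_\kappa(i,u)-\underline\rho+\gamma\sum_jp^u_{ij}\,\omega(huj).
\]
Iterating along an optimal policy for $W^*$ gives $\omega(h)\ge W^*(i)-\underline\rho/(1-\gamma)$. As $\inf\omega=0$, we have $\underline\rho\ge(1-\gamma)\min W^*$. Finally, $J^\pi\ge V^\pi\ge(m-1)\underline\rho$.
\end{proof}

\subsection{A Folk Theorem}
Suppose that the model is \emph{communicating}: any state can be reached from any other under some feedback control. For each $\kappa\ge0$ there are then a constant $\rho(\kappa)$ and a vector $\eta_\kappa$ with
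\begin{equation}\label{eq:acoe}
\rho(\kappa)+\eta_\kappa(i)=\max_u\big\{g_\kappa(i,u)+p^u_i\cdot\eta_\kappa\big\},\qquad\forall i\in\Sc,
\end{equation}
and $\rho(\kappa)$ is the optimal long-run average of $g_\kappa$ \cite[Chapters 8--9]{Puterman}. Note that $0\le\rho(\kappa)\le\rho(0)\le1$. Proposition~\ref{prop:kaluza} becomes exact in the following limit, as Appendix~\ref{app:folk} shows.

\begin{Theorem}\label{thm:folk}
Fix a finite communicating model. Let $\delta_n$ be positive log-convex discount functions with total weights $m_n<\infty$, and suppose that $\delta_n(1)\to\beta$ and $\delta_n(2)\to\beta$ for some $\beta\in(0,1]$. Then, for each $i\in\Sc$, we have $J_n^*(i)/m_n\to\rho(0)$ and
\[
\big\{J^\pi_n(i)/m_n:\pi\text{ is an equilibrium for }\delta_n\big\}\longrightarrow\big[\rho(1/\beta-1),\ \rho(0)\big]
\]
in the Hausdorff distance.
\end{Theorem}

The theorem applies, for example, to $\delta_n(t)=\beta\gamma_n^t$ with $\gamma_n\uparrow1$, and to $\delta_n(t)=\beta(1+k_nt)^{-\alpha}$ with $k_n\downarrow0$ and $\alpha>1$ (both for $t\ge1$). The largest limiting loss in the given model is $\rho(0)-\rho(1/\beta-1)$. It depends on the first-period bias $\beta$ and on nothing else in the shape of $\delta_n$. It vanishes when $\beta=1$, even for sequences whose price $\Lambda(\delta_n)$ does not.

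\begin{Remark}
Theorem~\ref{thm:folk} confines the relaxed equilibria of \cite{BHWZ} to the stated interval in the limit. The equilibria that we construct to fill the interval use memory, and we do not claim that feedback equilibria fill it. We also leave open the limit set when $\delta_n(1)$ and $\delta_n(2)$ have different limits.
\end{Remark}

\appendix
\section{Proofs}
\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}
By Lemmas~\ref{lm:chain} and \ref{lm:dual}, both suprema are at most $L_c(\delta)$. We prove the reverse inequalities.

\emph{Step 1: finite chains.} Fix $N\in\N$. Let $Z:=[0,1]^N\times\Kc^N$, with elements $z=(r_k,s^k)_{k<N}$, and put $s^N:=0$. Let $P_N$ be the maximum of
\[
F(z):=c\sum_{k<N}\delta(k)r_k-\ip{\delta}{s^0}
\]
over those $z$ that satisfy \eqref{eq:chain} for $k<N$. Consider the Lagrangian
\[
\mathcal L(z,w):=F(z)+\sum_{k<N}w_k\big(\ip{\delta}{s^k}-r_k-\ip{\delta_+}{s^{k+1}}\big),\qquad w\in\R_+^N.
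\]
It is continuous and affine in each variable, and $Z$ is compact and convex. Sion's minimax theorem \cite{Sion} therefore gives $P_N=\max_z\inf_w\mathcal L=\inf_w\max_z\mathcal L$. Extend $w$ by zeros and maximize coordinate by coordinate:
\[
\max_z\mathcal L(z,w)=G_c(w)+m(w_0-1)^+-c\sum_{k\ge N}\delta(k).
\]
Here $G_c$ is given by the same formula as before, although $w_0$ need not equal $1$.

If $w_0<1$, raising it to $1$ does not increase $G_c$. If $w_0>1$, lowering it to $1$ increases $G_c$ by at most $(w_0-1)\big(1+\sum_t\delta(t+1)\big)=m(w_0-1)$. Hence
\[
P_N\ge L_c(\delta)-c\sum_{k\ge N}\delta(k).
\]

\emph{Step 2: strict inequalities.} The point with $r_k=0$ and $s^k=(2^{-k},0,0,\dots)$ satisfies all $N$ constraints strictly. So does any proper convex combination of this point and a maximizer. Strictness persists if the streams are set to zero after a sufficiently late time. Thus, for any $\eps>0$, there are $N$ and $z\in Z$ with finitely supported streams such that $F(z)\ge L_c(\delta)-\eps$ and
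\begin{equation}\label{eq:strict}
\ip{\delta}{s^k}>r_k+\ip{\delta_+}{s^{k+1}},\qquad k<N.
\end{equation}

\emph{Step 3: the equilibrium.} Take states $x_0,\dots,x_N$, where $x_N$ is absorbing with reward $0$. At $x_k$ with $k<N$ there are two basic actions.
\begin{itemize}
\item \emph{Go on} ($u=0$) pays $r_k$ and leads to $x_{k+1}$.
\item \emph{Leave} ($u=1$) pays $s^k_0$ and leads through finitely many uncontrolled states, paying $s^k_1,s^k_2,\dots$, to $x_N$.
\end{itemize}
Affine interpolation in $u$ gives a simple model. By \eqref{eq:strict} and backward induction on $k$, a control is an equilibrium if and only if it leaves at every history ending in some $x_k$, $k<N$. So $J^\pi(x_0)=\ip{\delta}{s^0}$. Always going on shows that $J^*(x_0)\ge\sum_{k<N}\delta(k)r_k$. Hence $cJ^*(x_0)-J^\pi(x_0)\ge F(z)$.

\emph{Step 4: the naive control.} Replace $g$ by $1-g$ in the same model. Optimal plans exist, since every plan is a mixture of finitely many paths. Inequality \eqref{eq:strict} now says that, at $x_k$, going on once and then earning $1-s^{k+1}$ is strictly better than leaving at once. So every optimal plan at $x_k$ begins with $u=0$, and the naive control always goes on. Thus $m-J^\nu(x_0)=\sum_{k<N}\delta(k)r_k$. Leaving at once shows that $m-J^*(x_0)\le\ip{\delta}{s^0}$. Hence $c(m-J^\nu(x_0))-(m-J^*(x_0))\ge F(z)$. Let $\eps\downarrow0$. \qed

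\subsection{Proof of Corollary~\ref{cor:ratio}}\label{app:ratio}
By Theorem~\ref{thm:main}, each of the inequalities $J^*\le CJ^\pi$ and $m-J^\nu\le C(m-J^*)$ holds in all models if and only if $L_{1/C}(\delta)=0$. If $C\ge C_-$, then $w_k=\gamma_-^k$ gives $G_{1/C}(w)=0$. Conversely, $G_{1/C}(w)<\eps$ implies
\[
w_k>\frac{\delta(k)}{C}-\eps,\qquad w_{k+1}<w_k\frac{\delta(t+1)}{\delta(t)}+\frac{\eps}{\delta(t)},\qquad\forall k,t.
\]
Fix $k$ and $t$, iterate from $w_0=1$, and let $\eps\downarrow0$. This gives $\delta(k)/C\le(\delta(t+1)/\delta(t))^k$, so $C\ge C_-$.

Each of the other two inequalities holds in all models if and only if $L_C(\delta)\le(C-1)m$. Using $x^+=x+(-x)^+$, we find for $w\in\mathcal W$ that
\[
G_C(w)=(C-1)m+\sum_k\big(w_k-C\delta(k)\big)^++\sum_{k,t}\big(w_k\delta(t+1)-w_{k+1}\delta(t)\big)^+.
\]
If $C\ge C_+$, then $w_k=\gamma_+^k$ is summable and makes both sums vanish. If the sums can be made arbitrarily small, the iteration above, with inequalities reversed, gives $(\delta(t+1)/\delta(t))^k\le C\delta(k)$. So $C\ge C_+$. \qed

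\subsection{Proof of Theorem~\ref{thm:cts}}\label{app:cts}
\emph{Upper bound.} Let $\pi$ be a relaxed equilibrium. Let $X$ start at $i$ and follow any non-anticipating control, with expected reward stream $r$. Set $y(t):=\E\tJ^\pi(X_t)$. Dynkin's formula, \eqref{eq:ctseq} and Jensen's inequality give
\[
y'(t)+r(t)\le\E D^\pi(X_t)\le\E\psi\big(\tJ^\pi(X_t)\big)\le\psi(y(t))\quad\text{a.e.}
\]
So $(y,r)$ is admissible, and $y(0)=\tJ^\pi(i)$.

\emph{Lower bound.} Take an admissible pair, $\eps\in(0,1)$ and $T\in\N$. Replace the pair by $((1-\eps)y+\eps m,\,(1-\eps)r)$, which changes the objective by at most $2\eps m$. By concavity and $\psi(m)=1$, the new pair satisfies $y\ge\eps m$ and $y'+r\le\psi(y)-\eps$.

For $n\in\N$, set $N:=nT$, $v_k:=y(k/n)$ and $r_k:=n\int_{k/n}^{(k+1)/n}r$. Since $\psi\circ y$ is uniformly continuous on $[0,T]$, for large $n$ we have $r_k+n(v_{k+1}-v_k)<\psi(v_k)$ for all $k<N$. Choose streams that nearly attain $\psi(v_k)$, and approximate them in $L^1((\delta+\mu)dt)$. This yields continuous, compactly supported streams $s^0,\dots,s^N$ with $\ip{\delta}{s^0}<y(0)+\eps$ and
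\begin{equation}\label{eq:ctsstrict}
r_k+n\big(\ip{\delta}{s^{k+1}}-\ip{\delta}{s^k}\big)<\ip{\mu}{s^k},\qquad k<N.
\end{equation}

Fix another rate $n'$ and take states $x_0,\dots,x_N$. At $x_k$ with $k<N$, the action \emph{go on} pays at rate $r_k$ and jumps to $x_{k+1}$ at rate $n$. The action \emph{leave} pays at rate $s^k(0)$ and jumps at rate $n'$ into a line of uncontrolled states. The $j$-th state of this line pays at rate $s^k(j/n')$ and is left at rate $n'$. Beyond the support of $s^k$, the line ends in an absorbing state with reward $0$. At $x_N$, both actions leave. Interpolate affinely in $u\in[0,1]$.

Let $\pi$ always leave. Its expected reward at time $t$, starting from $x_k$, is $\E s^k(M/n')$, where $M$ is Poisson with mean $n't$. As $n'\to\infty$, bounded convergence gives
\[
\tJ^\pi(x_k)\to\ip{\delta}{s^k},\qquad D^\pi(x_k)\to\ip{\mu}{s^k}.
\]
By \eqref{eq:ctsstrict}, going on satisfies \eqref{eq:ctseq} for large $n'$. Leaving satisfies it with equality. So $\pi$ is a relaxed equilibrium, with $\tJ^\pi(x_0)<y(0)+\eps$.

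Always going on earns at least $\frac1n\sum_{k<N}r_k\,\E\delta(\Gamma_{k+1})$, where $\Gamma_{k+1}$ is a sum of $k+1$ independent exponential times of rate $n$. For $k<N$, this sum has mean $(k+1)/n$ and variance at most $T/n$. As $\delta$ is uniformly continuous, the displayed earnings tend to $\int_0^T\delta r$ as $n\to\infty$. Hence $m\widetilde\Lambda(\delta)\ge\int_0^T\delta r-y(0)-\eps$. Let $T\to\infty$ and $\eps\downarrow0$. \qed

\subsection{Proof of Theorem~\ref{thm:closed}}\label{app:closed}
Since $0<1-\delta(t)\le Ct$ for small $t>0$, the function $\delta/(1-\delta)$ is not integrable at $0$. So for each $b>0$, the first equation of \eqref{eq:ab} has a unique solution $a=a(b)\in(0,b)$, which is continuous in $b$. Define $T$ by
\[
T(0)=a,\qquad T'=\frac{1-\delta(T)}{\delta(T)}\ \text{ on }[0,b],\qquad T(t)=t\ \text{ for }t\ge b.
\]
The first equation of \eqref{eq:ab} says that $T$ is continuous at $b$. Let
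\[
w(t):=\exp\Big(-\int_0^t\xi(T(x))\,dx\Big),\qquad \zeta(t):=\ln\frac{w(t)}{\delta(t)}=\int_0^t\big(\xi(x)-\xi(T(x))\big)dx.
\]
On $[0,b]$ we have $\xi(T)=\frac{d}{dt}\ln(1-\delta(T))$, so $w=(1-\delta(a))/(1-\delta(T))$. The second equation of \eqref{eq:ab} is therefore equivalent to $\zeta(b)=0$.

\emph{Existence.} If $\delta(b)=1/2$, then $T'\le1$ and thus $T(t)\ge t$ on $[0,b]$. So $\zeta(b)\ge0$ if $\xi$ is nonincreasing, and $\zeta(b)\le0$ if $\xi$ is nondecreasing.

Now let $b\to\infty$. For $\eps>0$, the times $t\le b$ with $T(t)\ge\eps$ have total length at most $\int_\eps^\infty\delta/(1-\delta)<\infty$. They contribute at most $-\ln(1-\delta(\eps))$ to $\int_0^b\xi(T)$. Hence $\frac1b\int_0^b\xi(T)\to\xi(0)$, and $\zeta(b)/b\to\xi(\infty)-\xi(0)$. This limit is negative in the first case and positive (possibly infinite) in the second. By continuity, some $b$ with $\delta(b)\le1/2$ has $\zeta(b)=0$.

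\emph{Optimality.} Fix such a $b$. Then $w=\delta$ on $[b,\infty)$. On $[0,b]$, the function $T(t)-t$ is convex, positive at $0$ and zero at $b$. So it is first nonnegative and then nonpositive. Together with $\zeta(0)=\zeta(b)=0$, this gives $w\ge\delta$ if $\xi$ is nonincreasing, and $w\le\delta$ if $\xi$ is nondecreasing. Note also that
\begin{equation}\label{eq:sign}
w(t)\mu(x)+w'(t)\delta(x)=w(t)\delta(x)\big(\xi(x)-\xi(T(t))\big).
\end{equation}

Suppose that $\xi$ is nonincreasing. Take
\[
s^t:=1_{[0,T(t))},\qquad y(t):=\ip{\delta}{s^t},\qquad r:=(1-2\delta)1_{(b,\infty)}.
\]
Then $r$ is a stream, and $y'+r=1-\delta(T)=\ip{\mu}{s^t}$ a.e., so $(y,r)$ is admissible. Integrating by parts as in \eqref{eq:parts}, now with equality, we get
\[
\ip{\delta}{r}-y(0)=\int_0^\infty(\delta-w)r\,dt+\int_0^\infty\ip{w(t)\mu+w'(t)\delta}{s^t}\,dt.
\]
We have $(\delta-w)r=(\delta-w)^+=0$. By \eqref{eq:sign}, $s^t$ selects exactly the positive part of $w(t)\mu+w'(t)\delta$. So this pair attains the upper bound \eqref{eq:ctsdual}. Its objective is $\int_b^\infty\delta(1-2\delta)-\int_0^a\delta$.

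If $\xi$ is nondecreasing, use $1-s^t$, $m-y$ and $1-r$ instead. The identity $y'+r=\ip{\mu}{s^t}$ is preserved. The new $r$ equals $1$ wherever $w<\delta$, and the new $s^t$ again selects the positive part. So \eqref{eq:ctsdual} is attained, and the objective changes sign. \qed

\subsection{Proof of Theorem~\ref{thm:folk}}\label{app:folk}
Set $\kappa:=1/\beta-1$, $\eta:=\eta_\kappa$ and $\eta^*:=\eta_0$. Take $C$ with $|\eta|,|\eta^*|\le C$. We have $\gamma_n:=\delta_n(2)/\delta_n(1)\to1$ and $\kappa_n:=\gamma_n/\delta_n(1)-1\to\kappa$. By log-convexity, $m_n\ge\delta_n(1)/(1-\gamma_n)\to\infty$.

\emph{Step 1: outer bounds.} By \eqref{eq:acoe}, the expected partial sums of $g_\kappa-\rho(\kappa)$ are at most $2C$ under any control. They are at least $-2C$ under a feedback control that attains the maximum in \eqref{eq:acoe}. A discounted sum is a convex combination of partial sums, so it obeys the same bounds. The same holds with $0$ in place of $\kappa$. Therefore $|J_n^*-m_n\rho(0)|\le2C$, and the value in Proposition~\ref{prop:kaluza} satisfies
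\[
(1-\gamma_n)W_n^*\ge\rho(\kappa)-|\kappa_n-\kappa|-2C(1-\gamma_n).
\]
So all normalized equilibrium values lie within $o(1)$ of $[\rho(\kappa),\rho(0)]$.

Equilibria exist by \cite[Theorem 2.2]{BHWZ}, applied to the affine extension of the model to a simplex of actions. This settles the case $\rho(\kappa)=\rho(0)$. Otherwise, fix $\rho\in(\rho(\kappa),\rho(0))$ and let $\eps:=\min\{\rho-\rho(\kappa),\rho(0)-\rho\}$. It suffices to construct a control that is an equilibrium for all large $n$ and has normalized value tending to $\rho$.

\emph{Step 2: the control.} Set $R:=4C+1$ and $B:=R+3C+1+\kappa$. The control keeps two numbers: a balance $b$, which is the reward promised in excess of $\rho$, and a running sum $z$. At the start, and after any action other than the prescribed one, they are reset to $b=\eta(i)$ and $z=0$, where $i$ is the current state. The \emph{threshold} is $B-R$ if $z>0$, and $B+R$ otherwise. At state $i$, the control takes one of two steps.
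\begin{itemize}
\item If $b$ is at most the threshold, it takes a \emph{greedy step}. It plays a fixed $u$ with $g(i,u)=\bar g(i)$. At the next state $j$, the balance is $b'(j):=\eta(j)+b-g(i,u)+\rho-p^u_i\cdot\eta$.
\item Otherwise it takes an \emph{optimal step}. It plays a fixed maximizer $u$ in \eqref{eq:acoe} for $\kappa=0$, and sets $b'(j):=\eta^*(j)+b-g(i,u)+\rho-p^u_i\cdot\eta^*$.
\end{itemize}
In both cases $z':=z+b-B$, $|b'(j)-b|\le2C+1$, and
\begin{equation}\label{eq:promise}
b=g(i,u)-\rho+\sum_jp^u_{ij}\,b'(j).
\end{equation}
By \eqref{eq:acoe}, a greedy step raises $b-\eta(X)$ by at least $\eps$, and an optimal step lowers $b-\eta^*(X)$ by at least $\eps$. Here $X$ is the current state.

\emph{Step 3: $b$ and $z$ are bounded over all histories.} Consider the steps that follow a reset. Along a run of optimal steps, $b$ rises by at most $2C$. Along a run of greedy steps, it falls by at most $2C$. This has two consequences.
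\begin{itemize}
\item[(i)] Once a greedy step has been taken, $b\le\tau+R$ for as long as all thresholds from that step on are at most $\tau$.
\item[(ii)] Once an optimal step has been taken, $b\ge\tau-R$ for as long as all thresholds from that step on are at least $\tau$.
\end{itemize}
The first step after a reset is greedy, so (i) gives $b\le B+2R$ always. An optimal step starts from $b>B-R$ and ends above $C+\kappa$. Since greedy steps raise $b-\eta(X)$, it follows that
\begin{equation}\label{eq:slack}
b-\eta(X)\ge0\ \text{ always},\qquad b-\eta(X)\ge\kappa\ \text{ before an optimal step}.
\end{equation}
So $b$ is bounded. Consequently the increments of $z$ are bounded, and so is the length of any run of steps of one type.

While $z>0$, a greedy step therefore occurs within a bounded time. After it, $b\le B$ by (i), so $z$ stops increasing. While $z\le0$, an optimal step occurs within a bounded time. After it, $b\ge B$ by (ii), so $z$ stops decreasing. Hence $z$ is bounded. None of these bounds involves $n$.

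\emph{Step 4: values.} Let $\mu_n(t):=\delta_n(t)-\delta_n(t+1)$. It is nonincreasing in $t$, because a log-convex sequence is convex. Let $(b_t,z_t)$ be the two numbers $t$ steps after a history $h$. By \eqref{eq:promise} and summation by parts,
\begin{align*}
V_n^\pi(h)-(m_n-1)\rho&=\sum_{t\ge0}\delta_n(t+1)\,\E[b_t-b_{t+1}]\\
&=\delta_n(1)(b_0-B)-\sum_{t\ge1}\mu_n(t)\,\E[z_{t+1}-z_t].
\end{align*}
The last sum is at most $2\mu_n(1)\sup|z|$ in absolute value, and $\mu_n(1)\to0$. So, uniformly in $h$,
\[
V_n^\pi(h)=c_n+\beta b_0+o(1),\qquad c_n:=(m_n-1)\rho-\beta B.
\]
Since $0\le J_n^\pi-V_n^\pi\le1$, we get $J^\pi_n(i)/m_n\to\rho$.

\emph{Step 5: incentives.} We omit the common term $c_n$ and uniform $o(1)$ errors. By \eqref{eq:promise}, the prescribed action $u$ yields $(1-\beta)g(i,u)+\beta(b+\rho)$. Any other action $u'$ triggers a reset. By \eqref{eq:acoe} and $\beta\kappa=1-\beta$, it yields
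\[
g(i,u')+\beta p^{u'}_i\cdot\eta=\beta\big(g_\kappa(i,u')+p^{u'}_i\cdot\eta\big)+(1-\beta)\bar g(i)\le\beta\big(\rho(\kappa)+\eta(i)\big)+(1-\beta)\bar g(i).
\]
The advantage of $u$ is therefore at least
\[
\beta\eps+\beta\big(b-\eta(i)\big)-(1-\beta)\big(\bar g(i)-g(i,u)\big).
\]
By \eqref{eq:slack}, this is at least $\beta\eps$ for both types of step. Hence \eqref{eq:eq} holds at every history once $n$ is large. \qed

\end{document}
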